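# Learning Shuffle Ideals Under Exchangeable and Mixing Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of symbol sets $U_1\dots U_L$ generates the shuffle ideal $\Sigma^*U_1\Sigma^*\cdots U_L\Sigma^*$. Chen (2014) proved that these languages are learnable from statistical queries when the symbols of a string are independent and identically distributed. We show that independence is unnecessary. Over any fixed alphabet, shuffle ideals are learnable in polynomial time under every exchangeable distribution, with no further assumption. Over an alphabet of size $s$, patterns whose sets have size at most $d$ are learnable with $s^{2d}\,\mathrm{poly}(n,s,1/\epsilon)$ queries at inverse polynomial tolerance. A lower bound shows that the exponent must grow linearly in $d$. For i.i.d. strings we raise Chen's tolerance from order $\epsilon^4/(s^2n^3)$ to order $\epsilon^2/(sn^2)$, still with $O(sn)$ queries. We also prove learnability under uniformly mixing sources, which include hidden Markov models with any number of states.

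## 1 Introduction

Shuffle ideals describe strings in which certain events occur in a prescribed order, with arbitrary material in between. They are among the simplest regular languages, yet they are hard to learn in Valiant's PAC model [12]. Angluin, Aspnes, Eisenstat and Kontorovich [1] showed that efficient proper learning is impossible unless RP = NP, and that improper learning is hard under cryptographic assumptions. Positive results therefore need stronger queries or a restricted distribution.

Mousawi, San Pietro and Zilles [10] recently studied the first option, using membership and contrastive queries. For the second, Angluin et al. [1] learned principal shuffle ideals under the uniform distribution. The strongest previous result we know is the main theorem of Chen [4], which learns extended shuffle ideals from element-wise i.i.d. strings of length $n$. Chen also learns principal ideals under Markov chains, given lower bounds on the transition probabilities and on the probability of every string length. He obtains a constrained result for product distributions, and asks whether less restricted distributions can be handled.

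Our main result keeps only the symmetry of the i.i.d. assumption: rearranging a string does not change its probability. Such *exchangeable* distributions include arbitrary mixtures of i.i.d. distributions, bag-of-words topic models, Pólya urns and sampling without replacement. The law of the symbol counts is completely unrestricted, and the learner does not know it. The table compares our results with the main theorem of [4], omitting constant factors.

| Result | Distribution | Queries | Tolerance |
|---|---|---|---|
| Chen [4] | i.i.d. | $sn$ | $\epsilon^4/(s^2n^3)$; conditional $\epsilon^2/(sn^2)$ |
| Theorem 1 | any exchangeable | $K^2\,\mathrm{poly}(n,s,1/\epsilon)$ | $\epsilon/(s^2n^5)$ |
| Theorem 2 | i.i.d. | $sn$ | $\epsilon^2/(sn^2)$; conditional $\epsilon/(n+s)$ |
| Theorem 3 | mixing, with constant $C$ and memory $\kappa$ | $s^{\kappa+1}n^2$ | $\epsilon/(C^6s^{\kappa+1}n^3)$ |

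Here $K$ is the number of symbol sets allowed in a pattern. It is a constant for a fixed alphabet, and it equals $s$ for principal ideals.

Section 2 fixes notation. Section 3 presents the main result and the sharper bounds for i.i.d. strings. Section 4 treats mixing sources. Section 5 shows that the dependence on $K$ cannot be removed. Full proofs are in the appendices.

## 2 Preliminaries

Let $\Sigma$ be an alphabet of size $s$ and let $\lambda$ be the empty string. We write $x[i,j]=x_i\dots x_j$, which is empty if $i>j$. The string $x^{-t}$ is $x$ with position $t$ deleted. For $B\subseteq\Sigma$, $|x|_B$ is the number of positions of $x$ holding a symbol of $B$. Throughout, $n\ge2$ and $0<\epsilon<1/2$.

**Definition 1 (Shuffle ideal [4]).** An *augmented string* is a sequence $U=U_1\dots U_L$ of nonempty subsets of $\Sigma$. We write $U\sqsubseteq x$ if there are positions $i_1<\dots<i_L$ with $x_{i_j}\in U_j$ for all $j$. The *(extended) shuffle ideal* of $U$ is $\{x:U\sqsubseteq x\}$. It is *principal* if every $U_j$ is a singleton. For a family $\mathcal F$ of nonempty sets, $\text{Ш}_{\mathcal F}$ is the class of ideals with every $U_j\in\mathcal F$. The unrestricted class is Ш.

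The *state* of a string $w$ is $J(w)=\max\{j:U[1,j]\sqsubseteq w\}$. Greedy matching gives

$$J(wa)=J(w)+\mathbb 1\{J(w)<L,\ a\in U_{J(w)+1}\},\qquad U\sqsubseteq wz\iff U[J(w)+1,L]\sqsubseteq z. \tag{1}$$

Position $t$ of $z$ is *critical* for an augmented string $W$ if $W\sqsubseteq z$ but $W\not\sqsubseteq z^{-t}$.

**Definition 2 (Exchangeability).** The *type* of a string is its vector of symbol counts. A *type class* consists of all strings of one type. A distribution is *exchangeable* if strings of the same type have the same probability.

If $x$ is exchangeable, then conditionally on $x[1,t]$ and on the type of $x[t+1,n]$, the suffix $x[t+1,n]$ is uniform on its type class.

**Definition 3 (Statistical query [8]).** Let $x\sim\mathcal D$ have label $y=\mathbb 1\{U\sqsubseteq x\}$. A *statistical query* is a function $\chi(x,y)\in[-1,1]$. At *tolerance* $\tau$, the oracle returns $\mathbf E\chi$ within additive error $\tau$. A *conditional* query asks for a conditional expectation, given an event of at least inverse polynomial probability.

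The error of a hypothesis $h$ is $\Pr[h(x)\ne y]$. By binary expansion, a real-valued query can be replaced by $O(\log(1/\tau))$ Boolean queries at tolerance $\tau/4$. An efficient statistical query learner yields an efficient PAC learner, even under random classification noise [8].

## 3 Learning shuffle ideals from exchangeable strings

The algorithms of [1, 4] recover $U$ from left to right, by asking which next symbols raise the probability of a positive label. Two obstacles arise without independence. First, a symbol is evidence about the rest of the string, so it can correlate with the label without matching anything. Second, the label may be balanced and yet be a function of the type alone. In that case the order of $U$ cannot be recovered.

We overcome the first obstacle by comparing strings with their own rearrangements. For the second, we show that whenever these comparisons are uninformative, an explicit linear threshold function predicts the label.

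### 3.1 Statistical query algorithm

The learner is given a list $\mathcal F$ of $K$ sets, and the instance space is $\Sigma^n$. All queries have tolerance $\tau$.

**Prediction from counts.** For $z\in\Sigma^m$ and $c\in\mathcal C=\{c\in\mathbb R_{\ge0}^{\mathcal F}:\sum_Bc_B\le n\}$, define

$$\psi_B(z)=\frac{m+1}{|z|_B+1},\qquad g_c(z)=\sum_{B\in\mathcal F}c_B\psi_B(z).$$

Let $E$ be an event determined by $x[1,t]$, where $t\ge1$. Put $m=n-t$ and $z=x[t+1,n]$, and define the hinge loss

$$H_E(c)=\mathbf E\Big[\mathbb 1_E\cdot\big(y\,(g_c(z)-m)_++(1-y)\,(m+1-g_c(z))_+\big)\Big].$$

This function is convex. The subroutine $\mathrm{Fit}(E)$ of Lemma 4 returns $c\in\mathcal C$ and a number $\widehat H$ with

$$H_E(c)\le\min_{\mathcal C}H_E+3n^2\tau,\qquad|\widehat H-H_E(c)|\le n^2\tau. \tag{2}$$

**The programs.** The algorithm considers every triple $(A,b,k)$ with $A\in\mathcal F$, $b\in A$ and $2\le k\le n+1$. The set $A$ is a guess for $U_1$, and $k$ is a guess for the first index at which $b$ does not match the pattern.

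Let $X_{A,b}$ be the set of strings whose first symbol from $A$ is $b$. For each triple we build a program that classifies $X_{A,b}$. It keeps a counter, which is set to 1 when that first $b$ is read. At a later position $t$, with counter $j$ and symbol $a=x_t$, it executes the instruction stored at *node* $(t,j,a)$, where $1\le j<t\le n$. An instruction either adds 0 or 1 to the counter, or stops with a prediction. A program that never stops outputs 0.

The nodes are filled in order of increasing $t$. Let $E\subseteq X_{A,b}$ be the set of strings that arrive at $(t,j,a)$.

1. Run $\mathrm{Fit}(E)$. If $\widehat H\le8n^3\tau$, the instruction is to stop and output $\mathbb 1\{g_c(z)\le m+\frac12\}$. Otherwise continue with steps 2 and 3.

2. Write each $x\in E$ as $x=w\,b\,v\,a\,z$, where $w$ has no symbol of $A$ and $|z|=m$. Define a rearrangement $\rho(x)$ and a bit $e$ as follows.
   - (i) If $a\notin A$, let $\rho(x)=a\,w\,b\,v\,z$ and $e=0$.
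   - (ii) If $a\in A$ and $j+1<k$, let $\rho(x)=w\,a\,v\,b\,z$ and $e=1$.
   - (iii) If $a\in A$ and $j+1\ge k$, write $v=v'v''$, where $v'$ is the shortest prefix such that the counter equals $k-1$ after $wbv'$. Let $\rho(x)=w\,a\,v'\,b\,v''z$ and $e=0$.

3. Query $\Pr[x\in E,\,y=1]$ and $\Pr[x\in\rho(E),\,y=1]$. If the answers differ by at most $2\tau$, the instruction adds $e$ to the counter. Otherwise it adds $1-e$.

**Selection.** For each pair $(A,b)$, keep the program with the smallest estimated probability of the event "$x\in X_{A,b}$ and the program errs". Let $h_A$ apply these programs on their respective sets $X_{A,b}$, and output 0 on strings with no symbol of $A$. The final candidates are the $h_A$, the functions $\mathbb 1\{|x|_A\ge1\}$ for $A\in\mathcal F$, and the two constants. Return the candidate with the smallest estimated error.

### 3.2 PAC learnability of ideal $\text{Ш}_{\mathcal F}$

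**Theorem 1.** *Under every exchangeable distribution on $\Sigma^n$, the algorithm learns $\text{Ш}_{\mathcal F}$ to error $\epsilon$ with $K^2\,\mathrm{poly}(n,s,1/\epsilon)$ statistical queries at tolerance*

$$\tau=\frac{\epsilon}{10s^2n^5}.$$

*The running time, and the time to evaluate a query or the hypothesis, are polynomial in $K,n,s,1/\epsilon$.*

**Corollary 1.** *Under exchangeable distributions:*

1. *For every fixed alphabet, Ш is efficiently PAC learnable. The degree of the polynomial does not depend on the alphabet.*
2. *Principal shuffle ideals are PAC learnable in time that is also polynomial in $s$.*
3. *Ideals with all $|U_j|\le d$ are learnable with $s^{2d}\,\mathrm{poly}(n,s,1/\epsilon)$ queries.*

These are the cases $K<2^s$, $K=s$ and $K\le s^d$. We describe the proof of Theorem 1 here and complete it in Appendix A.

The first lemma says that an uncertain label forces every position to matter. It replaces the unimodality analysis of [4]. Its proof combines the usual hybrid argument for Efron–Stein type inequalities [6] with the symmetry of deletion.

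**Lemma 1.** *Let $z\in\Sigma^m$, $m\ge1$, be element-wise i.i.d. or uniform on a type class, and let $q=\Pr[W\sqsubseteq z]$. Every position is critical for $W$ with the same probability $r$, and $q(1-q)\le mr$.*

It follows that consecutive states can be distinguished unless the label is nearly certain.

**Lemma 2.** *Let $z$ be uniform on a type class in $\Sigma^m$, $m\ge0$. For a set $B$, let $q_1=\Pr[W\sqsubseteq z]$ and $q_0=\Pr[BW\sqsubseteq z]$. Then $q_i(1-q_i)\le(m+1)(q_1-q_0)$ for $i=0,1$.*

If the type makes the label nearly certain, we still have to predict it, and there are too many types to tabulate. The next lemma supplies a linear predictor with a margin. Its proof uses a sequence of bijections of the type class to express the event $W\sqsubseteq z$ through a sum of waiting times whose means are known exactly.

**Lemma 3.** *Let $z$ be uniform on a type class in $\Sigma^m$, $m\ge0$. Let $W$ have length $\ell$ and let $q=\Pr[W\sqsubseteq z]$. Put $g=\sum_{i=1}^{\ell}\psi_{W_i}(z)$, which is constant on the class. Then*

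$$q\,(g-m)_++(1-q)\,(m+1-g)_+\le(\ell+1)(m+1)\,q(1-q).$$

For a correct triple, Lemmas 2 and 3 show that failure in step 1 certifies that the comparison in step 3 is decisive. The counter therefore never makes a mistake. All errors occur at stopping nodes, where they have been measured to be small.

### 3.3 A generalization to instance space $\Sigma^{\le n}$

The proof of Theorem 1 bounds the error by $10s^2n^5\tau$ for every $\tau\in(0,1)$. It applies unchanged to an exchangeable measure of total mass at most one. We may therefore run the algorithm for each length $i\in[2,n]$, multiplying every query by $\mathbb 1\{|x|=i\}$.

Each of the $s+1$ strings $u$ of length at most one is labeled by the sign of the answer to the query $(2y-1)\mathbb 1\{x=u\}$. This costs error at most $\tau$ per string. Adding the errors gives the following.

**Corollary 2.** *Theorem 1 holds for every exchangeable distribution on $\Sigma^{\le n}$, at tolerance $\epsilon/(10s^2n^6)$. No assumption on the length distribution is needed.*

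### 3.4 Sharper bounds for element-wise i.i.d. strings

Chen [4, Theorem 1] uses $O(sn)$ conditional queries at tolerance $\epsilon^2/(40sn^2+4\epsilon)$, or $O(sn)$ ordinary queries at a tolerance below $\epsilon^4/(160s^2n^3)$. Lemma 1 improves both bounds for all values of the parameters.

**Theorem 2.** *Under element-wise i.i.d. distributions on $\Sigma^n$, the class Ш is properly learnable to error $\epsilon$ in time $\mathrm{poly}(n,s,1/\epsilon)$. The learner uses $O(sn)$ conditional statistical queries at tolerance $\tau$, or $O(sn)$ ordinary statistical queries at tolerance $\bar\tau$, where*

$$\tau=\frac{\epsilon}{21n+8s},\qquad\bar\tau=\frac{\epsilon^2}{500sn^2}.$$

The algorithm, and the formula for the gap between matching and nonmatching symbols, are essentially those of [1, 4]. The main gain is a better lower bound on that gap. The proof is in Appendix B.

## 4 Learning shuffle ideals from mixing strings

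We now consider local dependence, which exchangeability does not capture. For a prefix $u$ of positive probability, let $\mathcal D_u$ be the conditional law of the rest of the string.

**Definition 4 (Mixing distribution).** A distribution $\mathcal D$ on $\Sigma^n$ is *$(C,\kappa,\eta)$-mixing*, where $C\ge1$, if there is a stationary process with word probabilities $P$ such that:

- (M1) $C^{-1}P(u)P(v)\le P(uv)\le C\,P(u)P(v)$ for all words $u,v$.
- (M2) $C^{-1}P(z)\le\mathcal D_u(z)\le C\,P(z)$ for all nonempty prefixes $u$ of positive probability and all $z\in\Sigma^{n-|u|}$.
- (M3) $\|\mathcal D_u-\mathcal D_{u'}\|_{TV}\le\eta$ whenever $u$ and $u'$ have positive probability, equal length and the same *window*. The window of $u$ consists of its last $\min(\kappa,|u|)$ symbols.

Every i.i.d. distribution is $(1,0,0)$-mixing.

### 4.1 Statistical query algorithm

The algorithm merges prefixes level by level, in the manner of Ron, Singer and Tishby [11]. As in the monotone branching programs of Meka and Zuckerman [9], states are compared through their acceptance probabilities.

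Given $C$ and $\kappa$, put $\Lambda=C^6n$ and $\eta=\epsilon/(60\Lambda)$. Level 0 has the single class $\{\lambda\}$. For $t=1,\dots,n$, do the following.

1. For each class $G$ of level $t-1$ and each $a\in\Sigma$, form the *cell* $Ga$. For $i=0,1$, obtain an estimate $\hat p_i$ of $\Pr[x[1,t]\in Ga,\ y=i]$.
2. Put $\beta=\tau+\eta(\hat p_0+\hat p_1+2\tau)$. If $\min(\hat p_0,\hat p_1)\le30\Lambda\beta$, make the cell a leaf that predicts the label with the larger estimate.
3. Merge two of the remaining cells if they have the same window and their values of $\ln(\hat p_1/\hat p_0)$ differ by less than $1/(4\Lambda)$. The merged cells are the classes of level $t$.

The hypothesis is the resulting branching program.

### 4.2 PAC learnability of ideal Ш

**Theorem 3.** *Under every $(C,\kappa,\epsilon/(60C^6n))$-mixing distribution on $\Sigma^n$, the algorithm learns Ш to error $\epsilon$ with at most $2s^{\kappa+1}n^2$ statistical queries at tolerance*

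$$\tau=\frac{\epsilon}{64\,C^6s^{\kappa+1}n^3}.$$

*It runs in time $\mathrm{poly}(n,s^{\kappa+1},C,1/\epsilon)$.*

The key step is an analogue of Lemma 2, in which stationarity takes the place of exchangeability. It separates the log-odds of different states, so every merge is exact. Appendix C proves the theorem and the following consequences.

**Corollary 3.** *The following hold for every initial distribution.*

1. *Under a Markov chain whose transition probabilities are all at least $c$, the class Ш is learnable with $2s^2n^2$ queries at tolerance $c^6\epsilon/(64s^2n^3)$.*
2. *Suppose a hidden Markov model has transition matrix $M$ and stationary law $\pi$ with $C^{-1}\pi(\omega')\le M(\omega,\omega')\le C\pi(\omega')$ for all hidden states $\omega,\omega'$. For fixed $C$ and $s$, the class Ш is learnable in time $\mathrm{poly}(n,1/\epsilon)$. The number of hidden states and the emission probabilities are arbitrary.*

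Unlike [4, Theorem 2], part 1 covers extended ideals and needs examples of only one length.

## 5 Learning shuffle ideals over large alphabets

Theorem 2 is polynomial in $s$ for unrestricted sets, whereas Theorem 1 is not. This difference is unavoidable, even for a known mixture of i.i.d. distributions. Appendix D embeds parities into shuffle ideals and applies the Fourier argument of Kearns [8] and Blum et al. [3].

**Theorem 4.** *Let $s=2\nu$, $1\le d\le\nu$, $0<\tau\le1$ and $n\ge2^{d-1}\lceil\nu\ln(2^{d+2}/\tau)\rceil$. There is a mixture of i.i.d. distributions on $\Sigma^n$ with the following property. Any algorithm that learns the ideals with all $|U_j|\le d$ to error $1/4$, with probability at least $1/2$, needs at least*

$$\frac{\tau^2}{8}\left(\binom{\nu}{d}-32\right)$$

*statistical queries at tolerance $\tau$.*

Take $n=s^3$, $d\le\log_2s$ and any inverse polynomial tolerance. The lower bound is then $s^{(1-o(1))d-O(1)}$, while Corollary 1 gives $s^{2d+O(1)}$. So the coefficient of $d$ in our exponent is optimal up to a factor of two. The choice $d=\lfloor\log_2s\rfloor$ rules out a statistical query learner for all of Ш that is polynomial in both $n$ and $s$.

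## 6 Discussion

The i.i.d. assumption can be relaxed to exchangeability or to uniform mixing. In both cases the reason is that a single deletion has a detectable effect unless the label is already predictable.

Several questions remain. The hypotheses of Theorems 1 and 3 are improper, and we do not know whether proper learning is efficient under exchangeable distributions over a fixed alphabet. We do not claim that our tolerances are optimal, and the factor $K^2$ may be reducible to $K$. It would also be interesting to handle Markov chains with forbidden transitions, and unions of several ideals.

## Appendix A. Proof of Theorem 1

**Proof of Lemma 1.** A deletion cannot create an embedding, so position $t$ is critical with probability $q-\Pr[W\sqsubseteq z^{-t}]$. The law of $z^{-t}$ does not depend on $t$. This proves the first claim.

Define $z^{(0)}=z,z^{(1)},\dots,z^{(m)}$ as follows. Step $t$ removes the $t$-th symbol of $z^{(t-1)}$. In the i.i.d. case, it puts a fresh symbol in the same place. In the type class case, it reinserts the removed symbol so that it occupies a uniformly random position among $1,\dots,t$.

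Every $z^{(t)}$ has the law of $z$, and $z^{(m)}$ is independent of $z^{(0)}$. In the type class case, the first fact holds because each step applies an independent permutation of positions. The second holds because, by induction, the first $t$ symbols are uniformly shuffled after step $t$.

Thus $W\sqsubseteq z^{(0)}$ and $W\not\sqsubseteq z^{(m)}$ with probability $q(1-q)$. On this event, some $t$ has $W\sqsubseteq z^{(t-1)}$ and $W\not\sqsubseteq z^{(t)}$. The string $z^{(t)}$ contains $(z^{(t-1)})^{-t}$ as a subsequence, so position $t$ is critical in $z^{(t-1)}$. A union bound gives $q(1-q)\le mr$. ∎

**Proof of Lemma 2.** Clearly $q_1\ge q_0$. If $m=0$, both probabilities are 0 or 1 and the claim holds.

Let $m\ge1$. Since $BW\sqsubseteq z$ implies $W\sqsubseteq z^{-1}$, the difference $q_1-q_0$ is at least the probability that position 1 is critical for $W$. Lemma 1 gives $q_1(1-q_1)\le m(q_1-q_0)$. The map $q\mapsto q(1-q)$ is 1-Lipschitz on $[0,1]$, so $q_0(1-q_0)\le(m+1)(q_1-q_0)$. ∎

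**Proof of Lemma 3.** Let $T_B(z)$ be the first position of $z$ holding a symbol of $B$, or $m+1$ if there is none. The positions holding such symbols form a uniform subset of size $|z|_B$. The $|z|_B+1$ gaps that they cut in $[0,m+1]$ have equal means. Hence $\mathbf ET_B(z)=\psi_B(z)$.

Define a map $R_B$ on the type class. If $|z|_B=0$, it is the identity. Otherwise write $z=uav$, where $a$ is the first symbol from $B$, and set $R_B(z)=vau$. In the image, the displayed $a$ is the last symbol from $B$. So $R_B$ is a bijection.

Put

$$z^{(0)}=z,\qquad z^{(i)}=R_{W_i}(z^{(i-1)}),\qquad S_0=0,\qquad S_i=S_{i-1}+T_{W_i}(z^{(i-1)}).$$

Each $z^{(i)}$ is uniform on the class, so $\mathbf ES_\ell=g$. We claim the following for every $i$.

- If $S_i\le m$, then the greedy embedding of $W[1,i]$ in $z$ ends at $S_i$, and $z^{(i)}$ begins with $z[S_i+1,m]$.
- If $S_i>m$, then $W[1,i]\not\sqsubseteq z$.

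The claim holds for $i=0$, and the inductive step is immediate if $S_{i-1}>m$. Suppose $S_{i-1}\le m$, so that $z^{(i-1)}$ begins with $z[S_{i-1}+1,m]$. If this initial part contains a symbol of $W_i$, the first such symbol is the next greedy match, and $R_{W_i}$ brings the symbols after it to the front. If it contains none, then $W[1,i]\not\sqsubseteq z$ and $T_{W_i}(z^{(i-1)})>m-S_{i-1}$. This proves the claim.

Consequently $\Pr[S_\ell\le m]=q$. Since $S_\ell$ is an integer in $[0,\ell(m+1)]$,

$$(1-q)(m+1)\le g\le m+(1-q)\,\ell(m+1).$$

So $(g-m)_+\le(1-q)\ell(m+1)$ and $(m+1-g)_+\le q(m+1)$. Multiply these by $q$ and $1-q$ respectively, and add. ∎

The subroutine Fit is an instance of convex optimization with statistical queries [7].

**Lemma 4.** *A pair $(c,\widehat H)$ satisfying (2) can be found with $O(K\tau^{-2}\log(K+1))$ queries at tolerance $\tau$.*

**Proof.** Write $c_B=n\theta_B$, where $\theta$ is a probability vector on $\mathcal F$ together with one unused coordinate. The convex function $F(\theta)=H_E(c)/n^2$ has a subgradient whose unused coordinate is 0 and whose $B$-coordinate is

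$$\mathbf E\Big[\mathbb 1_E\cdot\frac{\psi_B(z)}n\cdot\big(y\,\mathbb 1\{g_c(z)>m\}-(1-y)\,\mathbb 1\{g_c(z)<m+1\}\big)\Big].$$

This is a statistical query, because $\psi_B\le m+1\le n$. We clip its answer to $[-1,1]$.

We use the following guarantee for multiplicative weights [2, Theorem 2.1]. With $N$ coordinates, rate $\alpha\le1/2$ and arbitrary cost vectors $\gamma^1,\dots,\gamma^T\in[-1,1]^N$, the iterates satisfy

$$\sum_{i=1}^T\langle\gamma^i,\theta^i-\theta\rangle\le\alpha T+\frac{\ln N}{\alpha}$$

for every probability vector $\theta$.

Take $N=K+1$, $\alpha=\tau/2$ and $T=\lceil4\tau^{-2}\ln N\rceil$. Let $\gamma^i$ be the estimated subgradient at $\theta^i$. The right side is then at most $\tau T$. Replacing an estimate by the true subgradient changes its inner product by at most $2\tau$. By convexity, the average iterate $\bar\theta$ satisfies $F(\bar\theta)\le\min F+3\tau$.

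The integrand of $H_E$ lies in $[0,n^2]$, so one further query gives $\widehat H$. ∎

**Lemma 5.** *For every triple and every node, $\rho$ is injective on $E$ and preserves types. Membership in $E$ and in $\rho(E)$ is decidable in polynomial time.*

**Proof.** The map $\rho$ only rearranges symbols. Membership in $E$ is decided by running the part of the program already built.

To invert $\rho$ in case (i), move the first symbol to position $t$. In cases (ii) and (iii), the first symbol from $A$ in $\rho(x)$ is the displayed $a$, which identifies $w$. In case (ii), swap that symbol with position $t$. In case (iii), overwrite it by $b$ and run the program until the counter first equals $k-1$. This identifies $v'$, and hence $v''$ and $x$.

To decide membership in $\rho(E)$, apply this procedure and check that the result lies in $E$ and maps to the given string. ∎

Suppose that $2\le L\le n$. Call $(A,b,k)$ *correct* if $A=U_1$ and $k$ is the least index $k\ge2$ such that $k>L$ or $b\notin U_k$. Every $b\in U_1$ belongs to a correct triple.

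**Lemma 6.** *Fix a correct triple. On every $x\in X_{A,b}$, from the time the counter is set until the program stops, the counter equals the state of the prefix read. Moreover,*

$$\Pr[x\in X_{A,b}\text{ and the program errs}]\le9sn^5\tau.$$

**Proof.** When the counter is set, both it and the state equal 1. We proceed by induction on $t$. Consider a node $(t,j,a)$. By induction, every $x\in E$ has $J(x[1,t-1])=j$.

If $E$ is empty or $j=L$, then $H_E(0)=0$, and the node stops by (2). Otherwise $j<L$, and the state after position $t$ is $j+\delta$, where $\delta=\mathbb 1\{a\in U_{j+1}\}$. Define

$$\Delta=\Pr\big[x\in E,\ U[j+2,L]\sqsubseteq z,\ U[j+1,L]\not\sqsubseteq z\big].$$

Let $c^*_B$ be the number of occurrences of $B$ in $U[j+\delta+1,L]$. This pattern has length at most $n-1$, so $c^*\in\mathcal C$.

Condition on a prefix $x[1,t]$ that implies $E$, and on the type of $z$. Then $z$ is uniform on its type class, and by (1) the label is $\mathbb 1\{U[j+\delta+1,L]\sqsubseteq z\}$. Define $q_0,q_1$ as in Lemma 2, with $B=U_{j+1}$ and $W=U[j+2,L]$. The label is 1 with conditional probability $q_\delta$. By Lemmas 3 and 2, the conditional hinge loss of $c^*$ is at most

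$$n^2q_\delta(1-q_\delta)\le n^3(q_1-q_0). \tag{3}$$

Averaging gives $H_E(c^*)\le n^3\Delta$. By (2), $\widehat H\le n^3\Delta+4n^2\tau$. If the node does not stop, then $\widehat H>8n^3\tau$, and therefore

$$\Delta>4\tau. \tag{4}$$

We next check that the first $t$ symbols of $\rho(x)$ have state $j+e$.

- In case (i), $a\notin U_1$ leaves the initial state unchanged. So $J(awbv)=J(wbv)=j$.
- In case (ii), $J(wa)=J(wb)=1$, so $J(wav)=j$. Since $2\le j+1<k$, we have $b\in U_{j+1}$. So $J(wavb)=j+1$.
- In case (iii), $J(wav')=J(wbv')=k-1$. Since $k\le j+1\le L$, we have $b\notin U_k$. The inserted $b$ leaves the state unchanged, so $J(wav'bv'')=J(wbv'v'')=j$.

The map $\rho$ is injective and fixes $z$. By exchangeability, it preserves the probability of each string. Hence (1) gives

$$\Pr[x\in E,\,y=1]-\Pr[x\in\rho(E),\,y=1]=(\delta-e)\Delta.$$

If $\delta=e$, the two answers in step 3 differ by at most $2\tau$. If $\delta\ne e$, they differ by more than $2\tau$, by (4). In both cases the instruction adds $\delta$. This completes the induction.

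It remains to bound the error. At a node with $t=n$ we have $m=0$, so $q_\delta\in\{0,1\}$ and the left side of (3) vanishes. Thus every such node stops. A string on which the program never stops must have its first symbol from $A$ at position $n$. Its state is $1<L$, so the output 0 is correct.

At a stopping node, every misclassified string has hinge loss at least $1/2$. The node therefore contributes error at most

$$2H_E(c)\le2(8n^3+n^2)\tau\le18n^3\tau.$$

There are at most $sn^2/2$ nodes, which gives the stated bound. ∎

**Proof of Theorem 1.** If $L\le1$ or $L>n$, one of the final candidates has error zero.

Otherwise, Lemma 6 applies to each $b\in U_1$. Selecting by estimated error loses at most $2\tau$, so $h_{U_1}$ has error at most $s(9sn^5\tau+2\tau)$. The final selection loses another $2\tau$. Since $n\ge2$, the total is at most $10s^2n^5\tau=\epsilon$.

There are at most $Ksn$ triples, each with at most $sn^2/2$ nodes. Lemmas 4 and 5, together with $K<2^s$, give the bounds on queries and time. ∎

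## Appendix B. Proof of Theorem 2

Let $\mu$ be the law of a symbol. We first describe the algorithm with conditional queries.

**Rare symbols.** Estimate $\Pr[a\text{ occurs in }x]$ within $\epsilon/(8s)$ for every $a$. Let $\Gamma$ be the set of symbols whose estimate is at least $\epsilon/(4s)$. Then

$$\mu(a)\ge\frac{\epsilon}{8sn}\quad(a\in\Gamma),\qquad Z:=\Pr[x\in\Gamma^n]\ge1-\frac{3\epsilon}8\ge\frac{13}{16}.$$

Write $\Pr'$ for probability conditioned on $x\in\Gamma^n$. Under $\Pr'$ the symbols are i.i.d. with a law $\mu'$, and $\mu'\ge\mu$ on $\Gamma$. It suffices to reach error $\epsilon/2$ under $\Pr'$.

**Nearly constant labels.** Estimate $q=\Pr'[y=1]$ within $\epsilon/8$. If the estimate is within $3\epsilon/8$ of 0 or 1, output that constant. On $\Sigma^n$, both constants are shuffle ideals.

Otherwise $\epsilon/4\le q\le1-\epsilon/4$, so $q(1-q)\ge\epsilon/5$. In this case $1\le L\le n$, and every $B_j=U_j\cap\Gamma$ is nonempty.

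**The gap.** Extend $x$ to an infinite i.i.d. string with law $\mu'$. The greedy waiting times $T_1,\dots,T_L$ are independent and geometric, with parameters $p_j=\mu'(B_j)$. Let $S$ be their sum. The label is 1 exactly when $S\le n$, and position $n$ is critical exactly when $S=n$. By Lemma 1,

$$r:=\Pr{}'[S=n]\ge\frac{\epsilon}{5n}.$$

Suppose $V=B_1\dots B_\ell$ is known and $\ell<L$. Let $\sigma=T_1+\dots+T_\ell$ be the end of its greedy embedding. The symbol $x_{\sigma+1}$ has law $\mu'$ and is independent of $\sigma$.

Given $x_{\sigma+1}=a\notin B_{\ell+1}$, the completion time is distributed as $S+1$. Given $x_{\sigma+1}=a\in B_{\ell+1}$, it is distributed as $S'+1$, where $S'=S-T_{\ell+1}$. Furthermore,

$$\Pr{}'[S'\le n-1]-\Pr{}'[S\le n-1]=\sum_{i\le n-1}\Pr{}'[S'=i]\,(1-p_{\ell+1})^{n-1-i}=\frac r{p_{\ell+1}}.$$

Since $y=1$ implies $\sigma<n$, for $a\in\Gamma$ we obtain

$$f(a):=\frac{\Pr'[\sigma<n,\ x_{\sigma+1}=a,\ y=1]}{\mu'(a)}=\Pr{}'[S\le n-1]+\mathbb 1\{a\in B_{\ell+1}\}\frac r{p_{\ell+1}}. \tag{5}$$

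**Recovering the next set.** Query $\Pr'[y=1\mid\sigma<n,\ x_{\sigma+1}=a]$, which equals $f(a)/\Pr'[\sigma<n]$. The full condition has probability at least $Z\mu'(a)q\ge\epsilon^2/(40sn)$, so the query is admissible.

By (5), the members of $B_{\ell+1}$ share one value, which exceeds the value of every other symbol by at least $\epsilon/(5n)$. The answers are accurate to $\epsilon/(21n)$. Since $B_{\ell+1}$ is nonempty and $4/21<1/5$, it consists exactly of the symbols whose answer is within $2\epsilon/(21n)$ of the largest answer.

**Stopping.** Before each extension, estimate the error $\Pr'[V\sqsubseteq x,\ y=0]$ of $V$ within $\epsilon/8$. Output $V$ if the estimate is at most $\epsilon/4$. This happens at $\ell=L$ at the latest, and the error under $\Pr'$ is then at most $3\epsilon/8$. We have used $O(sn)$ queries, and $\tau=\epsilon/(21n+8s)$ meets every accuracy requirement.

**Ordinary queries.** Estimate $f(a)\in[0,1]$ directly, as the ratio

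$$\frac{\Pr[x\in\Gamma^n,\ \sigma<n,\ x_{\sigma+1}=a,\ y=1]}{\Pr[x\in\Gamma^n,\ x_1=a]}.$$

The denominator is $Z\mu'(a)\ge\epsilon/(10sn)$. At tolerance $\bar\tau=\epsilon^2/(500sn^2)$, the ratio has error at most

$$\frac{2\bar\tau}{\epsilon/(10sn)-\bar\tau}\le\frac{\epsilon}{21n}.$$

So the same selection rule works. The other conditional estimates are ratios with denominator $Z\ge13/16$, and are accurate to $\epsilon/8$. ∎

## Appendix C. Proofs from Section 4

**Lemma 7.** *Assume (M1) and (M2). Let $u$ be a nonempty prefix of positive probability with $m=n-|u|\ge1$. For $z\sim\mathcal D_u$, let $q_1=\Pr[W\sqsubseteq z]$ and $q_0=\Pr[BW\sqsubseteq z]$. Then*

$$q_1-q_0\ge\frac{q_1(1-q_1)}{C^6m}.$$

**Proof.** We first work under $P$, taking states and criticality with respect to $W$. Let $p=P[W\sqsubseteq z]$. By stationarity, deleting the first or the last symbol of a word gives the same law. So for any pattern, the first and last positions are critical with equal probability. Call this probability $r$ for the pattern $W$ and length $m$.

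Fix $t$ and write $z=wv$ with $|w|=t-1$. Let $W^{>j}$ be $W$ without its first $j$ sets. By (1), stationarity and both inequalities in (M1),

$$\begin{aligned}P[t\text{ is critical}]&\le C\sum_jP[J(w)=j]\;P[\text{the first position of }v\text{ is critical for }W^{>j}]\\&=C\sum_jP[J(w)=j]\;P[\text{the last position of }v\text{ is critical for }W^{>j}]\\&\le C^2r.\end{aligned}$$

Take independent $z,z'\sim P$ and form the hybrids $z^{(t)}=z'[1,t]\,z[t+1,m]$. By stationarity and (M1), the law of each hybrid is at most $C$ times $P$. If $W\sqsubseteq z$ and $W\not\sqsubseteq z'$, then some position $t$ is critical in $z^{(t-1)}$. Hence $p(1-p)\le C^3mr$.

If position 1 is critical for $W$, then $W\sqsubseteq z$ and $BW\not\sqsubseteq z$. Applying (M2) three times gives

$$q_1-q_0\ge\frac rC\ge\frac{p(1-p)}{C^4m}\ge\frac{q_1(1-q_1)}{C^6m}.\qquad∎$$

**Proof of Theorem 3.** We show by induction that the prefixes in a class share their window and state, and that different classes of one level differ in window or state. If this holds at level $t-1$, then each cell of level $t$ has a single window and a single state.

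Fix a window that occurs in a non-leaf cell of level $t$. Cells of probability zero are leaves, since $\beta\ge\tau$. So there is a prefix $u$ of length $t$ and positive probability with this window. Put $q(j)=\mathcal D_u[U[j+1,L]\sqsubseteq z]$, which is nondecreasing in $j$.

Consider a non-leaf cell with this window, state $j$ and probability $p$. Since $p\le\hat p_0+\hat p_1+2\tau$, condition (M3) gives

$$|\hat p_1-p\,q(j)|\le\beta,\qquad|\hat p_0-p\,(1-q(j))|\le\beta.$$

Both estimates exceed $\beta/\gamma$, where $\gamma=1/(30\Lambda)$. Therefore $0<q(j)<1$, and

$$\left|\ln\frac{\hat p_1}{\hat p_0}-\ln\frac{q(j)}{1-q(j)}\right|\le\ln\frac{1+\gamma}{1-\gamma}\le3\gamma=\frac1{10\Lambda}. \tag{6}$$

In particular $t<n$, so every cell of level $n$ is a leaf.

Suppose two such cells have states $j<j'$. Lemma 7 gives

$$q(j')-q(j)\ge q(j')-q(j'-1)\ge\frac{q(j')(1-q(j'))}{\Lambda}.$$

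The ratio of their odds is thus

$$\frac{q(j')(1-q(j))}{q(j)(1-q(j'))}=1+\frac{q(j')-q(j)}{q(j)(1-q(j'))}\ge1+\frac1\Lambda,$$

and their log-odds differ by at least $1/(2\Lambda)$. By (6), the estimated log-odds differ by at least $3/(10\Lambda)$ for different states, and by at most $1/(5\Lambda)$ for equal states. So step 3 merges exactly the non-leaf cells with equal window and state. This completes the induction.

Level $t-1$ has at most $s^\kappa t$ classes, so there are at most $s^{\kappa+1}n^2$ cells in total. This bounds the queries and the running time.

A leaf of probability $p$ has $\beta\le\tau+\eta(p+4\tau)$. Since $\eta\le1/120$, it contributes error at most

$$30\Lambda\beta+\tau\le32\Lambda\tau+30\Lambda\eta p.$$

The leaves partition $\Sigma^n$. The total error is therefore at most $32\Lambda\tau s^{\kappa+1}n^2+30\Lambda\eta=\epsilon$. ∎

**Proof of Corollary 3.** Let $P$ be the stationary version of the model. In part 2, given any nonempty observed prefix, the law of the next hidden state is a mixture of rows of $M$. It is therefore within a factor $C$ of $\pi$, which gives (M1) and (M2).

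The same argument applies in part 1 with $C=1/c$, because all entries of $M$ and $\pi$ lie in $[c,1]$. There (M3) holds with $\kappa=1$ and $\eta=0$, which proves part 1.

For (M3) in part 2, we use the standard filter stability argument (see [5]). Only prefixes of length $t>\kappa$ need attention. Condition on the window and on the hidden state at time $t-\kappa$. The next $\kappa$ hidden states are then independent of the earlier symbols. They form a Markov chain with kernels

$$\frac{M(\omega,\omega')\varphi_i(\omega')}{\sum_{\omega''}M(\omega,\omega'')\varphi_i(\omega'')}\ \ge\ \frac1{C^2}\cdot\frac{\pi(\omega')\varphi_i(\omega')}{\sum_{\omega''}\pi(\omega'')\varphi_i(\omega'')}.$$

Here $\varphi_i(\omega')$ is the likelihood of $x[i,t]$ given hidden state $\omega'$ at time $i$. The right side does not depend on $\omega$, so two copies of the chain can be coupled with probability at least $C^{-2}$ at each step.

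Thus (M3) holds with $\eta=(1-C^{-2})^\kappa$. Take $\kappa=\lceil C^2\ln(60C^6n/\epsilon)\rceil$. Theorem 3 then applies, and $s^\kappa\le s\,(60C^6n/\epsilon)^{C^2\ln s}$. ∎

## Appendix D. Proof of Theorem 4

Let $\Sigma$ consist of the $2\nu$ literals on $\nu$ Boolean variables. Draw $\xi\in\{0,1\}^\nu$ uniformly. Then draw the symbols of $x$ independently and uniformly from the $\nu$ literals that are true under $\xi$.

For a set $I$ of $d$ variables, let $f_I(\xi)\in\{0,1\}$ be their parity. It is a conjunction of $2^{d-1}$ clauses, each a set of $d$ literals. Let $U^I$ list these clauses in any order, and let $y$ be the label of $x$ under $U^I$.

If $f_I(\xi)=0$, some clause has no true literal, so $y=0$. If $f_I(\xi)=1$, divide $x$ into $2^{d-1}$ blocks of length at least $\nu\ln(2^{d+2}/\tau)$. The $j$-th block misses the $j$-th clause with probability at most $\tau/2^{d+2}$. Hence

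$$\Pr[y\ne f_I(\xi)]\le\tau/8. \tag{7}$$

For $\phi:\Sigma^n\to[-1,1]$, put $\widehat\phi(I)=\mathbf E[\phi(x)(2f_I(\xi)-1)]$. The functions $2f_I-1$ are orthonormal, so $\sum_I\widehat\phi(I)^2\le1$.

Write a query as $\chi(x,y)=\chi_0(x)+(2y-1)\chi_1(x)$, where $|\chi_1|\le1$. By (7),

$$|\mathbf E\chi-\mathbf E\chi_0|\le|\widehat{\chi_1}(I)|+\tau/4.$$

So $\mathbf E\chi_0$, which does not depend on $I$, is a valid answer for all but at most $4/\tau^2$ sets $I$. Let the oracle give this answer whenever it is valid.

Suppose the learner makes at most $Q$ queries, and fix its random choices. For all but $4Q/\tau^2$ targets, it receives the same answers and returns the same hypothesis $h$. If $h$ has error at most $1/4$ for $U^I$, then by (7) it disagrees with $f_I$ with probability at most $3/8$. In that case $\widehat{(2h-1)}(I)\ge1/4$, which is possible for at most 16 sets $I$.

The learner therefore succeeds on at most $4Q/\tau^2+16$ targets. Averaging over its random choices gives

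$$\frac12\binom\nu d\le\frac{4Q}{\tau^2}+16,$$

which is the claimed bound. ∎
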